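# SHARP HÖLDER THRESHOLDS FOR SECANT DIRECTIONS IN THE DERIVATIVE-FREE PROJECTION MODEL FOR MONOTONE EQUATIONS WITH CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free projection model of Ou and Xu needs no Lipschitz continuity, but the analysis of its memoryless BFGS instance does. We ask how much regularity the secant equation itself demands. We consider solvable monotone equations on closed convex sets in arbitrary finite dimension, with a shifted secant pair formed from consecutive iterates. For symmetric positive definite memoryless updates, the threshold is the Hölder exponent $4/5$. The algorithm of Ou and Xu converges above it, with an explicit rate, and no update of this class, however scaled, is globally convergent below it. For arbitrary secant matrices, the threshold is $3-\sqrt5$. Above it, a simple nonsymmetric rule converges. Below it, there is a single equation on which all matrices satisfying the secant equation, whatever their memory, lead from a common first step to the same non-solution. The dimension of the examples depends on the exponent, and the two threshold values themselves are not decided.

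## 1. Introduction

This paper concerns the constrained system

$$F(x)=0,\qquad x\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. We write $X^*$ for the solution set, $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto $X$, and $F_k$ for $F(x_k)$.

Most matrix-free methods for (1) use the hyperplane projection of Solodov and Svaiter [13] and differ mainly in the search direction $d_k$. Ou and Xu [11] treated them within one model, in which

$$F_k^Td_k\le -c\|F_k\|^2 \tag{2}$$

for some $c>0$. For bounded directions, this model needs no Lipschitz condition. Related frameworks appear in [5, 8].

The situation is different for quasi-Newton directions $d_k=-H_kF_k$. The limited memory method of Zhou and Li [14], the scaled method of Ou and Li [10] and the practical Algorithm 5.1 of [11] are all analyzed for Lipschitz mappings. In [11], that assumption is what yields (2). Hamiss, Alshahrani and Syed [6] recently dispensed with it for a spectral conjugate gradient direction, in which a truncated parameter enforces (2) directly.

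One may therefore ask whether a better scaling, a better update or more memory would make a quasi-Newton direction as robust as the model itself. If not, what is the least regularity with which *some* such direction works? To our knowledge, this question has not been studied. The failure examples we know for quasi-Newton methods, such as [2, 4, 9], treat particular updates in unconstrained minimization.

We answer the question for the secant pair and line search of [11], for solvable monotone problems with $F$ locally Hölder continuous of exponent $\nu$.

- Algorithm 5.1 of [11] converges for $\nu>4/5$, and $\min_{j\le k}\|F_j\|=O(k^{-(5\nu-4)/4})$ (Theorem 3.4).
- No symmetric positive definite memoryless rule is globally convergent for any $\nu<4/5$ (Theorem 5.1). Thus the scaling chosen in [11] has the best possible threshold in its class.
- For $\nu<3-\sqrt5\approx0.764$, one problem defeats all matrices satisfying a given secant equation, when $H_0=I$ (Theorem 5.2). For $\nu>3-\sqrt5$, a nonsymmetric secant rule always converges (Theorem 3.6).

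The counterexamples have a compact feasible set whose dimension depends on $\nu$. The constraint is essential: if (1) has a solution in the interior of $X$, continuity suffices for the algorithm of [11] (Theorem 3.5).

Section 2 describes the model and the classes of rules. Section 3 proves the convergence results. Section 4 constructs monotone mappings with prescribed iterates, and Section 5 deduces the lower bounds. Section 6 lists what remains open.

## 2. Description of the secant model

We use the iteration of [11], with the line search of Amini and Kamandi [1], and leave the matrix free.

**Secant Model (SM)**

**Step 0.** Choose $x_0\in X$, $\sigma,\rho\in(0,1)$ and $\tau,r>0$. Put $H_0=I$ and $k=0$.

**Step 1.** If $F_k=0$, stop. Otherwise put $d_k=-H_kF_k$.

**Step 2.** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{\tau,\tau\rho,\tau\rho^2,\dots\}$ with

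$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\,\frac{\|F(x_k+\alpha d_k)\|}{1+\|F(x_k+\alpha d_k)\|}\,\|d_k\|^2. \tag{3}$$

**Step 3.** If $F(z_k)=0$, stop. Otherwise put

$$x_{k+1}=P_X[x_k-\xi_kF(z_k)],\qquad \xi_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 4.** Put $s_k=x_{k+1}-x_k$ and $w_k=F_{k+1}-F_k+rs_k$. Choose $H_{k+1}$ with

$$H_{k+1}w_k=\kappa_ks_k\quad\text{for some }\kappa_k\ge1. \tag{4}$$

Increase $k$ by one and return to Step 1.

The ordinary secant equation is the case $\kappa_k=1$. A *secant rule* determines $H_{k+1}$ from $(x_j,F_j)_{j\le k+1}$, for all data with $s_j^Tw_j\ge r\|s_j\|^2>0$. We call it *memoryless* if $H_{k+1}$ is symmetric positive definite and

$$H_{k+1}F_{k+1}\in\operatorname{span}\{F_{k+1},s_k,w_k\}.$$

As in [11], convergence statements refer to runs that do not stop.

**Remark 2.1.** Every positive definite Broyden-family update of a multiple of $I$ is memoryless, whatever the multiple. So is the two-parameter update of Babaie-Kafaki and Aminifard [3],

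$$H_{k+1}=\theta_k\Big(I-\frac{s_kw_k^T+w_ks_k^T}{s_k^Tw_k}\Big)+\Big(1+\gamma_k\frac{\|w_k\|^2}{s_k^Tw_k}\Big)\frac{s_ks_k^T}{s_k^Tw_k}, \tag{5}$$

for all $\gamma_k\ge\theta_k>0$. For this update, $\kappa_k=1+(\gamma_k-\theta_k)\|w_k\|^2/s_k^Tw_k$.

Two rules attain our thresholds. In both, $\kappa_k$ equals a constant $\kappa\ge1$.

**Rule OX** (Algorithm 5.1 of [11]). Fix $\eta\in[1,2)$ and put $\kappa=1/(2-\eta)$. Use (5) with $\theta_k=\kappa s_k^Tw_k/\|w_k\|^2$ and $\gamma_k=\eta\theta_k$. This gives $\kappa$ times the self-scaling memoryless BFGS matrix [12].

**Rule S.** Take any matrix with $H_{k+1}w_k=\kappa s_k$. If $w_k$ and $F_{k+1}$ are linearly independent, require also $H_{k+1}F_{k+1}=F_{k+1}$.

**Remark 2.2.** If $w_k$ and $F_{k+1}$ are parallel, then (4) determines $d_{k+1}$, and the two rules give the same direction. Rule S serves only to show that a lower bound is sharp.

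**Lemma 2.1.** *Let $s^Tw>0$, and let $H$ be the matrix of Rule OX for the pair $(s,w)$. Then, for every $g$,*

$$g^THg\ge\kappa\max\Big\{\frac{s^Tw}{2\|w\|^2}\|g\|^2,\ \frac{(s^Tg)^2}{s^Tw}\Big\},\qquad \|Hg\|^2\le5\kappa\frac{\|s\|^2}{s^Tw}\,g^THg. \tag{6}$$

*Proof.* Put $Q=ws^T/s^Tw$. Expanding (5) gives

$$g^THg=\kappa\frac{s^Tw}{\|w\|^2}\big(\|g-Qg\|^2+\|Qg\|^2\big),$$

which yields both lower bounds. Since $\|Q\|=\|s\|\|w\|/s^Tw\ge1$, it also yields $\|H\|\le5\kappa\|s\|^2/s^Tw$. Finally, $\|Hg\|^2\le\|H\|\,g^THg$. ∎

## 3. Global convergence analysis

We use the following assumptions.

**B1.** $F$ is continuous and monotone on $\mathbb R^n$, and $X^*\neq\emptyset$.

**B2($\nu$).** $F$ is Hölder continuous with exponent $\nu\in(0,1]$ on every bounded set.

Throughout this section, B1 holds and Rule OX or Rule S is used. Fix $x^*\in X^*$ and put $R=\|x_0-x^*\|$. Define

$$D_k=-F_k^Td_k,\qquad \ell_k=\|x_k-z_k\|,\qquad q_k=\frac{F(z_k)}{\|F(z_k)\|},$$

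$$t_k=q_k^T(x_k-z_k),\qquad h_k=q_k^T(z_k-x^*).$$

Then $x_{k+1}=P_X[x_k-t_kq_k]$, and $h_k\ge0$ by monotonicity. The letters $c,C$ denote positive constants independent of $k$.

**Lemma 3.1.** *The iteration is well defined, with $D_k>0$, $t_k>0$ and $s_k^Tw_k\ge r\|s_k\|^2>0$. With $C_0=\max\{1,5\kappa/r\}$, we have*

$$\|d_k\|^2\le C_0D_k,\qquad t_k\ge c\,\ell_k^2, \tag{7}$$

$$t_k^2+2t_kh_k\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\le2R\|s_k\|, \tag{8}$$

$$\|s_k\|^2\le-t_kq_k^Ts_k. \tag{9}$$

*In particular, $\sum t_k^2\le R^2$, and $t_k$, $\ell_k$, $s_k$, $w_k$ tend to zero.*

*Proof.* Suppose $D_k>0$, as is true for $k=0$. The line search ends by continuity, and (3) gives $t_k\ge\sigma\ell_k^2/(1+\|F(z_k)\|)>0$. Nonexpansiveness of $P_X$ and the identity $q_k^T(x_k-x^*)=t_k+h_k$ give the first inequality in (8). The triangle inequality gives the second.

Hence $s_k\ne0$, and monotonicity gives $s_k^Tw_k\ge r\|s_k\|^2$. By Lemma 2.1 and Remark 2.2, $D_{k+1}>0$ and $\|d_{k+1}\|^2\le C_0D_{k+1}$. This completes the induction.

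By (8), $\{x_k\}$ is bounded. Since $\|d_k\|\le C_0\|F_k\|$, so are $\{z_k\}$ and $\{F(z_k)\}$, which proves (7). Finally, the projection satisfies

$$(s_k+t_kq_k)^T(x-x_{k+1})\ge0\qquad\text{for all }x\in X, \tag{10}$$

and taking $x=x_k$ gives (9). ∎

All points $x_k+\alpha d_k$ with $0\le\alpha\le\tau$ lie in one ball. Let $\omega$ be the modulus of continuity of $F$ on that ball.

**Lemma 3.2.** *For each $k$, at least one of the following holds:*

$$\text{(a)}\ \ t_k\ge cD_k,\qquad\qquad\text{(b)}\ \ \omega(\ell_k/\rho)\ge\frac{D_k}{2\|d_k\|}.$$

*Proof.* Suppose (b) fails. Then $-F(x_k+\alpha d_k)^Td_k\ge D_k/2$ for $0\le\alpha\le\min\{\tau,\alpha_k/\rho\}$. If $\alpha_k<\tau$, the step $\alpha_k/\rho$ was rejected, so $D_k/2<\sigma(\alpha_k/\rho)C_0D_k$. Thus $\alpha_k\ge\min\{\tau,\rho/(2\sigma C_0)\}$. Now (a) follows from $t_k\ge\alpha_kD_k/(2\|F(z_k)\|)$. ∎

**Lemma 3.3.** *Suppose $\{x_k\}$ does not converge to a point of $X^*$. Then $\inf_k\|F_k\|>0$, and $q_k-F_j/\|F_j\|\to0$ for $j=k,k+1$. If moreover $\liminf\|s_k\|/t_k>0$, then $\liminf|F_{k+1}^Ts_k|/\|s_k\|>0$.*

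*Proof.* If $\inf\|F_k\|=0$, some cluster point lies in $X^*$. Applying (8) to that point shows that the whole sequence converges to it. The second claim follows from $\ell_k\to0$, $s_k\to0$ and uniform continuity. The third follows from the second and (9). ∎

**Theorem 3.4.** *Let B1 and B2($\nu$) hold with $\nu>4/5$. Under Rule OX, $\{x_k\}$ converges to a point of $X^*$, and*

$$\min_{j\le K}\|F_j\|=O\big(K^{-(5\nu-4)/4}\big).$$

*Proof.* In case (b) of Lemma 3.2, (7) gives $t_k^{\nu/2}\ge c\sqrt{D_k}$. Since $D_k$ is bounded, $t_k\ge cD_k^{1/\nu}$ in both cases.

Let $\epsilon=\min\{1,\|F_0\|,\dots,\|F_K\|\}$. We have $\|w_k\|\le C\|s_k\|^\nu$, so (6) and (8) give, for $k<K$,

$$D_{k+1}\ge c\epsilon^2\|s_k\|^{2-2\nu}\ge c\epsilon^2t_k^{4-4\nu}.$$

Put $\vartheta=4(1-\nu)/\nu<1$. For some $c\le1$ independent of $K$ and $\epsilon$, we obtain

$$t_0\ge c\epsilon^{2/\nu},\qquad t_{k+1}\ge c\epsilon^{2/\nu}t_k^\vartheta .$$

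By induction, $t_k\ge(c\epsilon^{2/\nu})^{1/(1-\vartheta)}=c'\epsilon^{2/(5\nu-4)}$ for $k\le K$. The rate now follows from $\sum t_k^2\le R^2$, and convergence follows from Lemma 3.3. ∎

The next theorem shows that the Hölder condition is needed only at degenerate boundary points.

**Theorem 3.5.** *Let B1 hold. Suppose that $F(x^\circ)=0$ for every $x^\circ\in X$ such that*

$$F(x^\circ)^T(x-x^\circ)\ge0\qquad\text{for all }x\in X. \tag{11}$$

*Then, under Rule OX, $\{x_k\}$ converges to a point of $X^*$.*

*Proof.* Suppose not. If $s_k/t_k\to0$ along a subsequence, divide (10) by $t_k$ and pass to a cluster point $x^\circ$. By Lemma 3.3, this point satisfies (11) and $F(x^\circ)\ne0$, which is excluded.

Hence $\|s_k\|\ge ct_k$. Lemma 3.3 and (6) give, for large $k$,

$$D_{k+1}\ge c\frac{\|s_k\|^2}{s_k^Tw_k},\qquad \|d_{k+1}\|\le CD_{k+1}.$$

The second inequality excludes case (b) of Lemma 3.2 for large $k$. Case (a) gives $t_{k+1}\ge c\|s_k\|/\|w_k\|\ge ct_k/\|w_k\|$. Since $w_k\to0$, this contradicts $t_k\to0$. ∎

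**Remark 3.1.** Monotonicity and (11) imply $F(x^\circ)^T(x^*-x^\circ)=0$. The hypothesis of Theorem 3.5 therefore holds if $X^*$ meets the interior of $X$, if $F$ is strictly monotone, or if $F$ is the gradient of a convex function.

**Theorem 3.6.** *Let B1 and B2($\nu$) hold with $\nu>3-\sqrt5$. Under Rule S, $\{x_k\}$ converges to a point of $X^*$.*

*Proof.* Suppose not, so that $\inf\|F_k\|>0$. By Lemma 3.2, $d_k=-F_k$ can occur only finitely often. Hence, for large $k$,

$$w_k=b_kF_{k+1},\qquad d_{k+1}=-\kappa s_k/b_k,\qquad 0<|b_k|\le C\|s_k\|^\nu .$$

Put $E_k=|F_{k+1}^Ts_k|$. From $|b_k|E_k=s_k^Tw_k\ge r\|s_k\|^2$ we get $E_k\ge c\|s_k\|^{2-\nu}$. Consequently

$$D_{k+1}=\frac{\kappa E_k}{|b_k|}\ge cE_k^{\frac{2(1-\nu)}{2-\nu}},\qquad \frac{D_{k+1}}{\|d_{k+1}\|}=\frac{E_k}{\|s_k\|}\ge cE_k^{\frac{1-\nu}{2-\nu}} .$$

In either case of Lemma 3.2, it follows that $t_{k+1}^2\ge cE_k^\vartheta$ with $\vartheta=\frac{4(1-\nu)}{\nu(2-\nu)}$. The condition $\nu>3-\sqrt5$ says exactly that $\vartheta<1$. Therefore

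$$E_k=o(t_{k+1}^2). \tag{12}$$

Consider $\Phi_k=F_k^T(x_k-x^*)/\|F_k\|\in[0,R]$. Since $(1-b_k)F_{k+1}=F_k-rs_k$ and $b_k\to0$, we have

$$\Phi_{k+1}=\frac{(F_k-rs_k)^T(x_{k+1}-x^*)}{\|F_k-rs_k\|}.$$

The same relation and $\|s_k\|^2=O(E_k)$ give $F_k^Ts_k=O(E_k)$ and $\|F_k-rs_k\|=\|F_k\|+O(E_k)$. By (8),

$$-2s_k^T(x_{k+1}-x^*)\ge t_k^2-\|s_k\|^2.$$

Hence $\Phi_{k+1}\ge\Phi_k+ct_k^2-CE_k$. By (12), the positive sequence $\Phi_k+ct_k^2$ is eventually nondecreasing, so $\liminf\Phi_k>0$.

Lemma 3.3 now gives $\liminf h_k>0$. Then (8) gives $\|s_k\|\ge ct_k$, and Lemma 3.3 gives $E_k\ge ct_k$ for large $k$. With (12), we obtain $t_k=o(t_{k+1}^2)$. This is impossible for a positive sequence tending to zero. ∎

## 4. Construction of monotone mappings with prescribed iterates

As in Dai's example for the BFGS method [4], we prescribe the iterates first and interpolate afterwards. Here the interpolant must be both monotone and Hölder continuous, although its increments are almost orthogonal to the steps.

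### 4.1. Building blocks

Write $x=(u,\bar x)\in\mathbb R\times\mathbb R^{n-1}$, and put $\hat x=\bar x/u$ when $u>0$. For $G:\mathbb R^{n-1}\to\mathbb R^{n-1}$, define

$$\widetilde G(x)=\big(-G(\hat x)^T\bar x,\ uG(\hat x)\big),\qquad u>0.$$

For points $x,x'$ with $u,u'>0$, direct calculation gives

$$\widetilde G(x)^Tx=0,\qquad \widetilde G(x)^T(x-x')=uu'\,G(\hat x)^T(\hat x-\hat x'). \tag{13}$$

Thus $\widetilde G$ is monotone when $G$ is. This lifting is the one behind the projective invariance of infinitesimal rigidity; see [7].

Let $\pi$ be the projection of $\mathbb R$ onto $[0,1]$. A *block* is a mapping

$$B(y)=A\,(\pi_1\nabla\varphi_1+\pi_2\nabla\varphi_2),\qquad \pi_1=\pi(\varphi_1(y)),\quad \pi_2=\pi(\varphi_2(y)+2\pi_1).$$

Here $A>0$, the functions $\varphi_1,\varphi_2$ are affine with $|\varphi_i(0)|\le2$, and $\Gamma:=\|\nabla\varphi_1\|+\|\nabla\varphi_2\|\ge1$.

**Lemma 4.1.** *If $B$ is a block, then $\widetilde B$ has a continuous extension to $\mathbb R^n$, with $\widetilde B(0)=0$, such that:*

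1. *it is monotone on $\{u\ge0\}$;*
2. *it has Lipschitz constant $CA\Gamma$ on $\{u\le0\}$, with $C$ absolute;*
3. *for each $\nu\in(0,1]$, it has $\nu$-Hölder constant $C'A\Gamma^{1+\nu}$ on any ball, with $C'$ depending only on the ball.*

*Proof.* Let $\Delta$ denote the difference between two points. Firm nonexpansiveness of $\pi$ gives

$$\Delta\pi_1\Delta\varphi_1\ge(\Delta\pi_1)^2,\qquad \Delta\pi_2(\Delta\varphi_2+2\Delta\pi_1)\ge(\Delta\pi_2)^2.$$

Hence $\Delta B^T\Delta y\ge A(\Delta\pi_1-\Delta\pi_2)^2\ge0$.

The mapping $B$ is piecewise affine, with $\|B\|\le A\Gamma$ and Jacobian $J=A\sum_i\nabla\varphi_i\nabla\pi_i^T$. Wherever $\nabla\pi_i\neq0$, we have $|y^T\nabla\varphi_i|\le4$. It follows that $|y^T\nabla\pi_i|\le12$, while $\|\nabla\pi_i\|\le2\Gamma$. Therefore

$$\|J\|\le CA\Gamma^2,\qquad \|Jy\|+\|J^Ty\|\le CA\Gamma,\qquad |y^TJy|\le CA .$$

With $y=\hat x$, the derivatives of $uB(\hat x)$ in $\bar x$ and $u$ are $J$ and $B-Jy$. Those of $B(\hat x)^T\bar x$ are $B+J^Ty$ and $-y^TJy$. So on $\{u>0\}$, the first component of $\widetilde B$ has Lipschitz constant $CA\Gamma$ and the second has Lipschitz constant $CA\Gamma^2$.

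Both components extend to $u=0$, where the second vanishes. For $u<0$, put $\widetilde B(u,\bar x)=\widetilde B(0,\bar x)$. This proves parts 1 and 2. Part 3 follows by combining the Lipschitz bound with $\|\widetilde B(x)\|\le A\Gamma\|x\|$. ∎

### 4.2. The prescribed sequence

We treat two cases together, with the following parameters.

| | $\nu^*$ | $\beta$ | $p$ | $\delta_k$ |
|---|---|---|---|---|
| Case I | $4/5$ | $3$ | $4$ | $\varepsilon_k^{\,p}$ |
| Case II | $3-\sqrt5$ | $-r$ | $4-m$ | $(r+2)\varepsilon_k^{\,p}$ |

Fix $1/2\le\nu<m<\nu^*$. In both cases $p>3$, and $m<\nu^*$ gives $m<1-m/p$. Choose $\nu'$ with $m<\nu'<1-m/p$. Put

$$\iota=\tfrac1{10}\min\{m-\nu,\ \nu'-m\},$$

and fix an integer $N$ with $(1+\iota)^N\ge20$. For small $\varepsilon>0$, define

$$\varepsilon_0=\varepsilon,\quad \varepsilon_{k+1}=\varepsilon_k^{1+\iota},\qquad \mu_k=\varepsilon_k^m,\qquad V_k=\mu_k\delta_k,\qquad \lambda_k=\delta_k/\mu_k .$$

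From now on, $O$, $o$ and $\asymp$ refer to $\varepsilon\to0$ and are uniform in all indices. We have

$$\varepsilon_{k+1}=o(\varepsilon_k),\qquad \varepsilon_{k+N}\le\varepsilon_k^{20},\qquad \delta_{k-1}=o(\varepsilon_k),\qquad \varepsilon_k\le\varepsilon_k^{\nu'}=o(\mu_{k+1}). \tag{14}$$

A tail sum of a positive power of $\varepsilon_k$ is comparable to its first term.

Let $n=2N+2$. Denote the coordinate vectors by $e_u$, $e_v$ and $e_j$, where $j$ is taken modulo $2N$. Superscripts in parentheses denote the corresponding coordinates. With $u_k=1+\varepsilon_k^4$ and $a_k=1+(2-\beta)\lambda_k$, define

$$x_k=u_ke_u+\delta_ke_k+V_ke_v,\qquad s_k=x_{k+1}-x_k,\qquad F_k=a_k\Big(e_v-\beta\sum_{j\ge k}\frac{s_j}{a_j}\Big). \tag{15}$$

Then $x_k\to e_u$ and $F_k\to e_v$. More precisely,

$$F_k=a_ke_v+O(\delta_k),\qquad F_k^{(u)}=(\beta+o(1))\varepsilon_k^4,\qquad F_k^{(k)}=(\beta+o(1))\delta_k. \tag{16}$$

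Moreover, $w_k=F_{k+1}-F_k+rs_k$ satisfies exactly

$$w_k=b_kF_{k+1}+(\beta+r)s_k,\qquad b_k=1-\frac{a_k}{a_{k+1}}=(\beta-2+o(1))\lambda_k. \tag{17}$$

Let $X$ be the convex hull of the compact set $\{0,e_u,x_0,x_1,\dots\}$.

**Proposition 4.2.** *For all sufficiently small $\varepsilon$, the following holds. Let $d_0=-F_0$ and, for $k\ge1$, let*

$$d_k=\varrho_k(s_{k-1}-\chi_kF_k),\qquad \varrho_k\ge\frac1{(2r+6)\lambda_{k-1}},\qquad 0\le\chi_k\le(2r+6)V_{k-1}. \tag{18}$$

*Then there is a monotone mapping $F:\mathbb R^n\to\mathbb R^n$ satisfying B2($\nu$), with $F(0)=0$ and $F(x_k)=F_k$, such that Steps 2 and 3 of SM, applied to $x_k$ and $d_k$, produce $x_{k+1}$ for every $k$.*

*Proof.* We construct $F$ in Parts 1–4 and check the iteration in Parts 5 and 6.

**Part 1: approximate values at the iterates.** Put $g_k=(\bar F_k-\bar x_k)/u_k-e_v$. Define vectors $W_k$ and linear functions $\Lambda_k$ as follows:

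- In Case I, $W_k=g_k$ and $\Lambda_k(y)=u_ky^{(k)}/\delta_k$.
- In Case II, $W_k=g_k-g_{k+1}$ and $\Lambda_k(y)=\sum_j u_jy^{(j)}/\delta_j$, summed over $j\ge0$ with $k-N<j\le k$.

By (16), $W_k=(2-\beta+o(1))\lambda_ke_v+O(\delta_k)$ and $W_k^{(k)}=(\beta-1+o(1))\delta_k$. Since $\lambda_kV_k=\delta_k^2$, this gives

$$W_k^T\hat x_j=\begin{cases}o(\delta_k^2),&j>k,\\ (1+o(1))\delta_k^2,&j=k,\\ (2-\beta+o(1))\lambda_kV_j,&j<k.\end{cases} \tag{19}$$

Let $B_k$ be the block with

$$A=\lambda_k\delta_k,\qquad \varphi_1=\Omega_k+\Lambda_k,\qquad \varphi_2=\Omega_k-\Lambda_k,\qquad \Omega_k(y)=\frac{W_k^Ty-\delta_k^2/2}{2\lambda_k\delta_k}.$$

It has $\Gamma\asymp1/\delta_k$. It equals $0$ where $\Omega_k\le-|\Lambda_k|$, and it equals $W_k$ where $\Lambda_k=1$ and $\Omega_k\ge0$. In particular, $B_k(0)=0$ and $B_k(\hat x_k)=W_k$.

For $j>k$, (19) gives $\Omega_k(\hat x_j)=-(1/4+o(1))\mu_k$. The value $\Lambda_k(\hat x_j)$ is zero if $j\le k+N$, and is $O(\delta_j/\delta_k)=o(\mu_k)$ otherwise. So $B_k(\hat x_j)=0$.

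For $k-N<j<k$, at $\hat x_j$ we have $\Lambda_k=0$ and $\Omega_k<0$ in Case I, and $\Lambda_k=1$ and $\Omega_k>0$ in Case II. So $B_k(\hat x_j)$ is $0$ in Case I and $W_k$ in Case II. Since $\|B_k\|=O(\lambda_k)$, in both cases

$$\sum_kB_k(\hat x_j)=g_j+O(\lambda_{j+N})=g_j+O(\varepsilon_j^{10}). \tag{20}$$

Next put $\psi(u_k)=(F_k-x_k+e_u)^Tx_k/u_k$. By (16), this is $(2+o(1))\varepsilon_k^4$ in Case I and $(1+o(1))\varepsilon_k^4$ in Case II. Extend $\psi$ linearly between the nodes, by zero for $u\le1$, and by a constant for $u\ge u_0$. Then $\psi$ is nondecreasing and $3$-Lipschitz.

Let $P$ be the projection onto the segment $[0,e_u]$, and define

$$F^0(x)=(ue_v-x^{(v)}e_u)+(x-Px)+\psi(u)e_u+\sum_k\widetilde B_k(x).$$

By (20), the last $n-1$ coordinates of $F^0(x_j)-F_j$ are $O(\varepsilon_j^{10})$. By (13) and the choice of $\psi$, this vector is orthogonal to $x_j$. Hence

$$F^0(x_j)=F_j+O(\varepsilon_j^{10}).$$

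The choice of $\nu'$ gives $\sum\lambda_k\delta_k^{-\nu'}=o(1)$. By Lemma 4.1, $F^0$ is therefore $\nu'$-Hölder on bounded sets, uniformly in $\varepsilon$. Also $F^0(e_u)=e_v$.

**Part 2: values at the trial points.** Let $k\ge1$. By (18), $\|d_k\|\ge c\mu_{k-1}$. So we can choose $\alpha_k\in\{\tau\rho^i:i\ge1\}$ with

$$\rho\varepsilon_k/2<\ell_k:=\alpha_k\|d_k\|\le\varepsilon_k/2.$$

Put $z_k=x_k+\alpha_kd_k$ and $L_k=\alpha_k\varrho_k$. Then $L_k\asymp\varepsilon_k/\delta_{k-1}$, which tends to infinity uniformly in $k$, while $L_k\chi_k=o(1)$. From (15) and (16),

$$\|z_k-e_u\|=O(\varepsilon_k),\qquad z_k^{(u)}<1,\qquad V_k-z_k^{(v)}\asymp\varepsilon_k\mu_{k-1}. \tag{21}$$

The component of $z_k$ orthogonal to $e_u$ and $e_v$ is

$$L_k(\delta_ke_k-\delta_{k-1}e_{k-1})+O(\delta_k). \tag{22}$$

Since $F^0(z_k)=e_v+O(\varepsilon_k^{\nu'})$, we have $F^0(z_k)^T(x_k-z_k)\asymp\varepsilon_k\mu_{k-1}$. Put $Z_k=T_ke_k-2\mu_{k+1}e_{k+1}$, where $T_k$ solves the linear equation

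$$z_k^{(u)}u_k\,Z_k^T(\hat z_k-\hat x_k)=F^0(z_k)^T(x_k-z_k)-\ell_k^2. \tag{23}$$

By (22), $T_k$ is positive, and

$$T_k\asymp V_{k-1}/\delta_k,\qquad \Theta_k:=Z_k^T\hat z_k\asymp\varepsilon_k\mu_{k-1},\qquad T_k\delta_k=o(\Theta_k).$$

Define

$$G_k(y)=2\,\pi\big(Z_k^Ty/\Theta_k-\tfrac12\big)Z_k .$$

This is a block with $A=2\Theta_k$ and $\varphi_2\equiv-2$. It satisfies $A\Gamma=O(\varepsilon_k^{m-5\iota})=O(\varepsilon_k^{1/2})$ and $\Gamma=O(\varepsilon_k^{-1-4\iota})$. Thus $A\Gamma^{1+\nu}=O(\varepsilon_k^{\iota})$, which is summable.

We have $G_k(\hat z_k)=Z_k$, and $G_k$ vanishes where $Z_k^Ty\le\Theta_k/2$. We claim that it vanishes at $\hat x_j$ for $j>k-N$, and at $\hat z_j$ for $j>k-N$ with $j\ge1$ and $j\ne k$.

- For the iterates, $Z_k^T\hat x_j\le T_k\delta_k=o(\Theta_k)$.
- For $k-N<j<k$, coordinates $k$ and $k+1$ of $x_j$ and $s_{j-1}$ vanish. Those of $F_j$ are $O(\delta_k)$ by (15). So $Z_k^T\hat z_j=O(T_k\delta_k)$.
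- For $j>k$, (22) gives $z_j^{(k)}\le O(\delta_j)$ unless $j\equiv k$. In that case, $z_j^{(k)}=O(\varepsilon_j)=O(\delta_k)$. So $Z_k^T\hat z_j\le O(T_k\delta_k+\mu_{k+1}\varepsilon_j)=o(\Theta_k)$.

The blocks $G_k$ with $k\ge j+N$ have total size $O(\varepsilon_j^{10})$. Therefore $F^1=F^0+\sum_{k\ge1}\widetilde G_k$ satisfies

$$F^1(x_j)=F_j+O(\varepsilon_j^{10}),\qquad F^1(z_j)=F^0(z_j)+\widetilde G_j(z_j)+O(\varepsilon_j^{10}). \tag{24}$$

**Part 3: exact values and monotonicity.** Put

$$E(x)=\sum_j\Big(1-\frac{4\|x-x_j\|}{\varepsilon_j^4}\Big)_+\big(F_j-F^1(x_j)\big),\qquad F^2=F^1+E .$$

The terms of $E$ have disjoint supports in $\{u>1\}$, so $E$ is $1$-Lipschitz by (24). We have $F^2(0)=0$, $F^2(x_j)=F_j$, and $F^2(z_j)=F^1(z_j)$ for $j\ge1$. The mapping $F^2$ is $\nu$-Hölder on bounded sets, uniformly in $\varepsilon$.

We check monotonicity on three regions.

- On $\{0\le u\le1\}$, every summand is monotone.
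- On $\{u\ge1\}$, the term $x-Px=x-e_u$ compensates for $E$.
- On $\{u\le0\}$, the term $x-Px=x$ compensates for the lifted blocks, whose Lipschitz constants there sum to $o(1)$.

Cutting any segment at $u=0$ and $u=1$ shows that $F^2$ is monotone on $\mathbb R^n$. The same argument applies to $F^2-\widetilde G_k$ for each $k$.

**Part 4: the first trial point.** Choose $\alpha_0\in\{\tau\rho^i\}$ with $\alpha_0\asymp\varepsilon^{5/4}$. Put

$$z_0=x_0-\alpha_0F_0,\qquad f=\varepsilon^{1/2}(\alpha_0e_v-e_1)+2\alpha_0^2e_u,\qquad \zeta=f-F^2(z_0).$$

Since $\nu\ge1/2$, we have $\zeta=-e_v+O(\varepsilon^{1/2})$. If $x$ is an iterate or a point $z_j$ with $j\ge1$, then (15) and (21) give

$$\zeta^T(z_0-x)\ge(1+o(1))\alpha_0-O(\varepsilon^{3/2})\ge\alpha_0/2 .$$

Also $f^Tz_0=(2+o(1))\alpha_0^2$. By (13) and $z_0^{(u)}=1+O(\varepsilon^4)$,

$$F^2(z_0)^Tz_0=\|\bar z_0\|^2+O(\varepsilon^4)=(1+o(1))\alpha_0^2.$$

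Hence $\zeta^Tz_0>0$. For large $K$, the mapping

$$F(x)=F^2(x)+\big(1+K\zeta^T(x-z_0)\big)_+\zeta$$

therefore agrees with $F^2$ at $0$, at all $x_j$, and at all $z_j$ with $j\ge1$. It is monotone, it satisfies B2($\nu$), and $F(z_0)=f$. Since $\zeta^Td_0>0$, we may enlarge $K$ so that $F(x_0+\alpha d_0)^Td_0>0$ for the finitely many trial steps $\alpha>\alpha_0$.

**Part 5: the iteration for $k=0$.** The steps larger than $\alpha_0$ are rejected. We have

$$\frac{f^T(x_0-z_0)}{\|f\|}=(1+o(1))\alpha_0^2=(1+o(1))\|x_0-z_0\|^2 .$$

Since $\sigma<1$, the step $\alpha_0$ is accepted.

For every $k$, Step 3 returns $x_{k+1}$ provided that $Y_k=s_k+\xi_kF(z_k)$ satisfies

$$Y_k^Tx_{k+1}\le0,\qquad Y_k^T(x_j-x_{k+1})\ge0\quad\text{for all }j\neq k+1. \tag{25}$$

Indeed, these inequalities imply $Y_k^T(x-x_{k+1})\ge0$ on $X$.

For $k=0$, we have $\xi_0\asymp\varepsilon^2$. Thus $Y_0^Tx_1=-(1+o(1))\varepsilon^4+O(\varepsilon^{9/2})<0$. Moreover, $Y_0$ is a positive multiple of $-e_1+O(\varepsilon^{1/2})$. For $j\ne1$, the product of this last vector with $x_j-x_1$ is $(1+o(1))\delta_1+O(\varepsilon^{1/2}\delta_0)$. This is positive because $4\iota<1/2$.

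**Part 6: the iteration for $k\ge1$.** From (13), (14), (21), (23) and (24),

$$F(z_k)^T(x_k-z_k)=(1+o(1))\ell_k^2,\qquad F(z_k)^Tz_k=\|\bar z_k\|^2+O(\varepsilon_k^{10})\le(1+o(1))\ell_k^2, \tag{26}$$

$$F(z_k)=e_v+z_k^{(u)}Z_k+o(\mu_{k+1}). \tag{27}$$

So $\alpha_k$ satisfies (3), and $\xi_k=(1+o(1))\ell_k^2$.

To see that larger steps are rejected, let $z'=x_k+(\alpha_k/\rho)d_k$. Then $Z_k^T\hat z'=(1+o(1))\Theta_k/\rho$. By (13) and the definition of $G_k$,

$$\big(\widetilde G_k(z')-\widetilde G_k(z_k)\big)^T(z_k-x_k)=\big(\min\{1,\,2/\rho-2\}+o(1)\big)\Theta_k .$$

Since $F-\widetilde G_k$ is monotone and $\ell_k^2=o(\Theta_k)$, it follows that $F(z')^Td_k>0$. By monotonicity, every step $\alpha\ge\alpha_k/\rho$ violates (3).

It remains to verify (25). We have $s_k^Tx_{k+1}=-(1+o(1))\varepsilon_k^4$. By (26) and $\|s_k\|=o(\ell_k^2)$, we also have $F(z_k)^Tx_{k+1}\le(2+o(1))\ell_k^2$. Since $\ell_k\le\varepsilon_k/2$,

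$$Y_k^Tx_{k+1}\le\big(-1+\tfrac18+o(1)\big)\varepsilon_k^4<0 .$$

Next, $\|s_k\|/\xi_k=O(\varepsilon_k)=o(\mu_{k+1})$, so $Y_k/\xi_k$ also has the form (27). The contribution of $T_ke_k$ to the second inequality in (25) is nonnegative. Therefore

$$\frac{Y_k^T(x_j-x_{k+1})}{\xi_k}\ge(\mu_j-2\mu_{k+1})\delta_j+\mu_{k+1}\delta_{k+1}-o\big(\mu_{k+1}\max\{\delta_j,\delta_{k+1}\}\big).$$

For $j\le k$, the right side is positive because $\mu_{k+1}=o(\mu_j)$. For $j\ge k+2$, it is positive because $\delta_j=o(\delta_{k+1})$. This proves (25) and the proposition. ∎

## 5. Sharpness of the exponents

The parameters $\sigma,\rho,\tau,r$ are arbitrary in this section. In the proofs we may assume $\nu\ge1/2$, since B2($\nu$) implies B2 for every smaller exponent.

**Theorem 5.1.** *Let $\nu<4/5$. There are a dimension $n$, a compact convex set $X\subset\mathbb R^n$ and a point $x_0\in X$ with the following property. For every memoryless rule, there is a mapping $F$ satisfying B1 and B2($\nu$) for which SM generates an infinite convergent sequence with $\|F_k\|\to1$.*

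*Proof.* Take Case I of Section 4.2. For $k\ge1$, write $g=F_k$, $s=s_{k-1}$ and $w=w_{k-1}$, and omit the index $k-1$ from $\delta,\lambda,V$. We have $\|s\|^2=(2+o(1))\delta^2$. By (16) and (17),

$$g^Ts=-(1+o(1))V,\qquad g^Tw=(1+o(1))\lambda,\qquad s^Tw=(2r+5+o(1))\delta^2 .$$

In particular, $s^Tw\ge r\|s\|^2$, so the rule can be applied to the data (15). Let $H$ be the matrix it returns, and put $d_k=-Hg$. By (17), $w$ lies in the plane spanned by $g$ and $s$. Hence $d_k$ lies in this plane too.

Put

$$\varrho=-\frac{s^Tg}{s^Tw}=\frac{1+o(1)}{(2r+5)\lambda},\qquad \chi=\frac{s^Tw}{g^Tw}=(2r+5+o(1))V .$$

The vector $g'=g+\varrho w$ is orthogonal to $s$. With $d'=-Hg'$, equation (4) gives

$$d_k=\kappa_{k-1}\varrho s+d'.$$

Symmetry of $H$ gives $w^Td'=-\kappa_{k-1}s^Tg'=0$. Positive definiteness then gives $g^Td'=g'^Td'\le0$.

In the plane, the line orthogonal to $w$ is spanned by $s-\chi g$, and $g^T(s-\chi g)<0$. Thus $d'$ is a nonnegative multiple of $s-\chi g$, and $d_k$ satisfies (18).

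Let $F$ be given by Proposition 4.2. Then $0\in X^*$, and by induction SM generates the sequence (15). Finally, $F_k\to e_v$. ∎

**Theorem 5.2.** *Let $\nu<3-\sqrt5$ and $\kappa\ge1$. There are a dimension $n$, a compact convex set $X\subset\mathbb R^n$, a point $x_0\in X$ and a mapping $F$ satisfying B1 and B2($\nu$) with the following property. All choices of matrices with $H_{k+1}w_k=\kappa s_k$ give the same infinite convergent sequence in SM, and $\|F_k\|\to1$.*

*Proof.* Take Case II. Now $\beta+r=0$, so (17) reads $w_k=b_kF_{k+1}$ with $b_k=-(r+2+o(1))\lambda_k$. The secant equation alone forces

$$d_{k+1}=-H_{k+1}F_{k+1}=\frac{\kappa}{|b_k|}\,s_k .$$

These directions satisfy (18) with $\chi_{k+1}=0$, and they do not depend on the matrices. Proposition 4.2 completes the proof. ∎

**Remark 5.1.** Theorem 5.2 covers the BFGS, DFP, limited memory and Broyden updates, as well as random choices of the matrix, when they use the pair $(s_k,w_k)$. For a secant rule with variable $\kappa_k\ge1$, the same proof gives a counterexample depending on the rule.

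Call a rule *globally convergent for the exponent $\nu$* if, in every dimension, every infinite run on a problem satisfying B1 and B2($\nu$) converges to a solution. Theorems 3.4, 3.6, 5.1 and 5.2, together with Remark 5.1, give the following conclusion.

**Corollary 5.3.** *The infimum of the exponents for which some memoryless rule is globally convergent is $4/5$, and Rule OX has this threshold. For the class of all secant rules, the infimum is $3-\sqrt5$.*

## 6. Concluding remarks

By Lemmas 3.2 and 3.3, whose proofs also apply to $d_k=-F_k$, the plain residual direction converges under B1 alone. Imposing the secant equation (4) at every iteration destroys this property, and neither scaling nor memory restores it. Within the two-parameter family (5), with $\gamma_k\ge\theta_k>0$, no choice of parameters has a lower threshold than that of Ou and Xu.

We have not decided the endpoints $\nu=4/5$ and $\nu=3-\sqrt5$, nor the thresholds in a fixed dimension or on polyhedral sets. Methods that skip updates, or that form the secant pair from $z_k-x_k$, lie outside our model. For symmetric positive definite rules with memory, our results place the best threshold in $[3-\sqrt5,\,4/5]$, and its exact value remains open.
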